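# A Short Proof of the Convergence Rate for Series Regression under Endogenous Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main rate theorem of Breunig, Mammen and Simoni [2018] for nonparametric regression with a selectively observed outcome. It covers both their plug-in and their reweighted estimator. We work under their assumptions, reading their sieve approximation condition as uniform on bounded sets. The only external result used is the matrix Chernoff inequality. Their bound involves a sieve approximation of the inverse selection probability. We prove it as stated whenever this approximation obeys the constraint imposed on the first-step estimator, which can always be arranged by rescaling. For an arbitrary approximation we obtain one further term, and an example shows that the bound can fail if this term is omitted.

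*Keywords:* Endogenous selection, inverse probability weighting, series estimation, sieve minimum distance, convergence rate.

*JEL classification:* C14, C26

## 1. Introduction

This paper is concerned with the rate at which $\varphi(\cdot)=\mathbf E[Y^*|X=\cdot]$ can be estimated when $Y^*$ is recorded only if a binary indicator $\Delta$ equals one. Selection may depend on the outcome, but it is independent of $X$ given the outcome. Weighting by $g(\cdot)=1/\mathbb P(\Delta=1|Y^*=\cdot)$ then removes the selection bias. The obstacle is that $g$ solves an inverse problem, which is typically ill-posed.

Identification of $g$ was established by D'Haultfoeuille [2010]. Breunig, Mammen and Simoni [2018], henceforth BMS, estimate $g$ by constrained sieve minimum distance and insert the result into two series estimators of $\varphi$. Their main rate result, Theorem 3.1, says that ill-posedness does not inflate the variance of either estimator. Breunig and Haan [2020] obtain a related result for missing covariates under entropy conditions. Recent work on the same exclusion restriction treats other questions, such as weak instruments (Bücker [2026]) and conditional treatment effects (Zuo et al. [2026]). We know of no other proof of the theorem of BMS.

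Their proof splits the error into three terms and the leading one into five more. It takes the first-step rate from Blundell et al. [2007], and it needs a further expansion to show that the reweighted Gram matrix converges. Three observations make these steps unnecessary.

1. The assumptions already force $Y^*$ and $g$ to be bounded.
2. The estimated weights are at least one. Both Gram matrices therefore dominate the Gram matrix of the complete cases, which does not involve the first step. This one-sided bound is all that the reweighted estimator needs.
3. Every residual in either step is an affine function of the first-step error, and this error lies in a fixed space of dimension at most one more than that of the sieve. One variance calculation controls all of the residuals. The first-step rate then takes a few lines and need not be cited.

The remaining ingredients are borrowed. The operator inequality that transfers the first-step error to the second step, Assumption 5 (iv) below, is the central idea of BMS. Our variance calculation adapts their bound for the term they call $A_2$. Comparing the criterion at the estimator and at a sieve approximation is standard, see Blundell et al. [2007] and Chen and Pouzo [2012]. The use of the normal equations follows Newey [1997]. Matrix concentration for series Gram matrices is used by Cohen et al. [2013], Belloni et al. [2015] and Chen and Christensen [2015].

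One point in the original statement needs a correction. The bound contains the error of a sieve approximation of $g$, and BMS do not require this approximation to obey the constraint of the first step. If it does, we prove their bound unchanged. If it does not, we prove the bound with one more term, and we show that the unchanged bound is false in general. We do not revisit their results on inference or on endogenous regressors.

Section 2 describes the model. Section 3 defines the estimators and states the results. The proofs are in the appendix.

## 2. Identification

### 2.1. Setup and Assumptions

Let $Y^*$ be real valued, $X\in\mathbb R^{d_x}$, $\Delta\in\{0,1\}$ and $Y=\Delta Y^*$. Our assumptions are numbered as in BMS.

**Assumption 1.** *$\Delta$ and $X$ are independent given $Y^*$.*

**Assumption 2.** *If $\phi(Y^*)$ is integrable and bounded from below, and $\mathbf E[\phi(Y^*)|X]=0$, then $\phi(Y^*)=0$.*

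**Assumption 3.** *$\mathbf E[g(Y^*)]<\infty$.*

Define

$$(T\phi)(X)=\mathbf E[\Delta\phi(Y)|X],\qquad (M\phi)(y)=y\phi(y).$$

Assumption 1 gives $\mathbf E[\Delta|Y^*,X]=1/g(Y^*)$, and hence

$$Tg=1,\qquad TMg=\varphi. \tag{2.1}$$

The first equation identifies $g$ under Assumption 2. The second then identifies $\varphi$.

### 2.2. Notation

We write $\|\cdot\|_X$ for the norm of $L^2_X$ and $\|\cdot\|$ for the Euclidean norm. Let $\mathcal G$ be the Hilbert space with norm $\|\phi\|_{\mathcal G}^2=\mathbf E[\Delta\phi^2(Y)]$. It contains $g$ by Assumption 3. Sup norms and inequalities for functions of $y$ refer to the support of $Y$. By Assumption 3 this set contains $Y^*$ almost surely.

The sieve dimensions $m=m_n$ and $k=k_n$ tend to infinity. The space $\mathcal F_m\subset L^2_X$ is spanned by the entries of $f=(f_1,\dots,f_m)^t$. The space $\mathcal G_n\subset\mathcal G$ is spanned by the entries of $e=(e_1,\dots,e_k)^t$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

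## 3. Series Regression with Estimated Selection Weights

### 3.1. The Estimators and the Rate Theorem

For a function $W$ of $(\Delta,Y,X)$, with sample values $W_i$, put

$$S_nW=\frac1n\sum_{i=1}^n f(X_i)W_i,\qquad \widehat Q=\frac1n\sum_{i=1}^n f(X_i)f(X_i)^t .$$

The series estimator of $T\phi-1$ is $\widehat\chi(x,\phi)=f(x)^t\widehat Q^-S_n(\Delta\phi(Y)-1)$, where $\widehat Q^-$ is a generalized inverse. The first step is

$$\widehat g_n\in\operatorname*{arg\,min}_{\phi\in\mathcal G_n,\ \phi\geq1}\ \sum_{i=1}^n\widehat\chi^2(X_i,\phi). \tag{3.1}$$

With $\widetilde Q=n^{-1}\sum_i\Delta_i\widehat g_n(Y_i)f(X_i)f(X_i)^t$, the plug-in and reweighted estimators of BMS are

$$\widehat\varphi_n=f^t\,\widehat Q^-S_n\big(Y\widehat g_n(Y)\big),\qquad \widetilde\varphi_n=f^t\,\widetilde Q^-S_n\big(Y\widehat g_n(Y)\big).$$

**Assumption 4.**
*(i) The observations $(\Delta_i,Y_i,X_i)$ are iid, and $\mathbf E[(Y^*-\varphi(X))^2|X]<\infty$.*
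*(ii) $\sup_x\|f(x)\|^2\leq Cm$ and $m\log m=o(n)$.*
*(iii) $\lambda_{\min}(\mathbf E[f(X)f(X)^t])\geq c$.*
*(iv) $\varphi\in L^2_X$, and for some $\alpha>0$ there is $\varphi_m\in\mathcal F_m$ with $\|\varphi_m-\varphi\|_\infty=O(m^{-\alpha/d_x})$.*

**Assumption 5.**
*(i) There is a projection $F_m$ onto $\mathcal F_m$ with $\|F_mT\phi-T\phi\|_\infty\leq Cm^{-\alpha/d_x}\|\phi\|_{\mathcal G}$ for all $\phi\in\mathcal G_n$.*
*(ii) $\sup_y\|e(y)\|\leq\xi_n$ with $k\xi_n^2=o(n)$.*
*(iii) $\|\widehat g_n-g\|_{\mathcal G}^2=O_p(\mathcal R_n)$ with $k^2\mathcal R_n=O(1)$, and $\mathbb V\mathrm{ar}(Y^*)<\infty$.*
*(iv) For some $L<\infty$, $\|TM\phi\|_X\leq L\|T\phi\|_X$ for all $\phi\in\mathcal G$ with $T\phi\neq0$.*

In part (i), BMS write $O(m^{-\alpha/d_x})$ for all $\phi\in\mathcal G_n$ and leave the dependence on $\phi$ implicit. We read this as uniform on bounded subsets of $\mathcal G$. Since $\mathcal G_n$ is a linear space, a bound that is uniform over all of $\mathcal G_n$ would force $F_mT\phi=T\phi$, and this is a special case of our condition.

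As in BMS, $E_kg$ denotes a nonrandom element of $\mathcal G_n$ with $\|E_kg-g\|_\infty=o(1)$. Its violation of the constraint in (3.1) is

$$\delta_n=\sup_y\max\big(0,\,1-E_kg(y)\big).$$

Because $g\geq1$, we have $\delta_n=o(1)$.

**Theorem 3.1.** *Suppose Assumptions 1–5 hold. If $E_kg\geq1$, then $\|\widehat\varphi_n-\varphi\|_X^2$ and $\|\widetilde\varphi_n-\varphi\|_X^2$ are both*

$$O_p\Big(\max\Big(m^{-2\alpha/d_x},\ \frac mn,\ \|T(E_kg-g)\|_X^2\Big)\Big). \tag{3.2}$$

*For arbitrary $E_kg$, the same holds with $\delta_n^2$ included in the maximum.*

The rate (3.2) is that of BMS. The condition $E_kg\geq1$ concerns the choice of the approximation and does not restrict the model or the sieves, since $E_kg/(1-\delta_n)$ always satisfies it and still converges uniformly to $g$. If $\inf g>1$, as BMS assume in their results on inference, every choice of $E_kg$ satisfies it for large $n$.

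**Remark 3.1.** The proof uses less than is assumed. It does not use Assumption 2, and from Assumption 5 (ii) it needs only that each $e_j$ is bounded. In Assumption 5 (iii), $k\mathcal R_n=O(1)$ is enough. □

### 3.2. The Role of the Constraint

It is a classical theme of approximation theory that positivity constraints can change approximation errors, see for instance Hu et al. [1997]. The next result shows that this affects the rate of $\widehat\varphi_n$. It is not needed for the proof of Theorem 3.1.

**Proposition 3.2.** *There are a distribution, bases and sieve dimensions that satisfy Assumptions 1–5 and have the following properties. The sieve $\mathcal G_n$ contains the constants, $T\mathcal G_n\subset\mathcal F_m$, and $E_kg$ is the orthogonal projection of $g$ onto $\mathcal G_n$ in $\mathcal G$, with $\|E_kg-g\|_\infty=o(1)$. The ratio of $\|\widehat\varphi_n-\varphi\|_X^2$ to the maximum in (3.2) tends to infinity in probability.*

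Because $T\mathcal G_n\subset\mathcal F_m$, the example does not depend on how Assumption 5 (i) is read.

## A. Appendix

We use the following case of Tropp [2012, Theorem 1.1].

**Matrix Chernoff inequality.** *Let $A_1,\dots,A_n$ be independent positive semidefinite $m\times m$ matrices with $\lambda_{\max}(A_i)\leq R$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\sum_i\mathbf EA_i$. Then*

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_iA_i\big)\leq\mu_{\min}/2\Big)\leq m\,(2/\mathrm e)^{\mu_{\min}/(2R)},\qquad \mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iA_i\big)\geq2\mu_{\max}\Big)\leq m\,(\mathrm e/4)^{\mu_{\max}/R}.$$

We may assume $\mathbf E[f(X)f(X)^t]=I$. Indeed, orthonormalizing $f$ preserves Assumption 4 (ii) by Assumption 4 (iii), and it does not change the estimators when the Gram matrices are invertible.

Let $\Pi$ be the orthogonal projection onto $\mathcal F_m$ in $L^2_X$, and put $SW=\mathbf E[f(X)W]$. Then

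$$\|f^tv\|_X=\|v\|\quad(v\in\mathbb R^m),\qquad \|SW\|=\big\|\Pi\,\mathbf E[W|X]\big\|_X. \tag{A.1}$$

In $SW$ and $\mathbf E[W|X]$, the function $\widehat g_n$ is held fixed. For random $V_n>0$, the notation $U_n=O_p(V_n)$ means $U_n/V_n=O_p(1)$.

### A.1. Proof of Theorem 3.1

Put $h=\widehat g_n-g$ and

$$\varepsilon_n=\big(1+\sqrt k\,\|h\|_{\mathcal G}\big)\Big(\sqrt{m/n}+m^{-\alpha/d_x}\Big),\qquad r_n=\varepsilon_n+\|T(E_kg-g)\|_X+\delta_n .$$

We show, without using the rate condition on $\widehat g_n$, that both estimation errors are $O_p(r_n)$ in $L^2_X$. The theorem then follows, because $\sqrt k\,\|h\|_{\mathcal G}=O_p(1)$ by Assumption 5 (iii).

**Step 1 (Boundedness).** Each $E_kg$ is bounded by Assumption 5 (ii), and $\|E_kg-g\|_\infty\to0$. Hence $g\leq\bar g$ for a finite constant $\bar g$.

Assumption 5 (iv) also holds when $T\phi=0$: apply it to $\phi+sg$ and let $s\downarrow0$. Now take $s>L$ and $\phi(y)=\operatorname{sign}(y)\mathbb 1\{|y|>s\}$. Then

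$$TM\phi=\mathbf E\big[|Y|\,\mathbb 1\{|Y|>s\}\,\big|\,X\big]\geq s\,|T\phi| .$$

Thus $\|TM\phi\|_X\leq(L/s)\|TM\phi\|_X$, which forces $TM\phi=0$ and so $|Y|\leq s$ almost surely. Since $\mathbb P(\Delta=1|Y^*)>0$, also $|Y^*|\leq s$. Consequently $Y$, $\varphi$ and $\varphi_m$ are bounded, uniformly in $n$.

**Step 2 (Gram matrices).** Let $Q_\Delta=n^{-1}\sum_i\Delta_if(X_i)f(X_i)^t$. Since $\Delta_i\leq1$ and $\widehat g_n\geq1$, both $\widehat Q$ and $\widetilde Q$ dominate $Q_\Delta$. Moreover $\mathbf E\widehat Q=I$, and $\mathbf EQ_\Delta\succeq I/\bar g$ because $\mathbb P(\Delta=1|X)=\mathbf E[1/g(Y^*)|X]\geq1/\bar g$. Apply the Chernoff inequality to $Q_\Delta$ and $\widehat Q$ with $R=Cm/n$. Outside an event of probability at most $2m\exp(-cn/m)=o(1)$,

$$\frac{I}{2\bar g}\preceq\widehat Q\preceq2I,\qquad \frac{I}{2\bar g}\preceq\widetilde Q . \tag{A.2}$$

From now on we work on the event (A.2).

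**Step 3 (Sampling error).** Let $A$ and $B$ be nonrandom functions of $(\Delta,Y,X)$ that are bounded uniformly in $n$. We claim that

$$\|(S_n-S)W\|=O_p(\varepsilon_n)\qquad\text{for } W=A+B\,\Delta h(Y). \tag{A.3}$$

For any nonrandom square integrable function $V$, independence and Assumption 4 (ii) give

$$\mathbf E\|(S_n-S)V\|^2\leq C\,\frac mn\,\mathbf EV^2 .$$

The function $h$ lies in the nonrandom space $\mathcal G_n+\mathbb Rg$, which has an orthonormal basis $u_1,\dots,u_K$ in $\mathcal G$ with $K\leq k+1$. Expanding $h$ in this basis and using the Cauchy–Schwarz inequality,

$$\|(S_n-S)W\|\leq\|(S_n-S)A\|+\|h\|_{\mathcal G}\Big(\sum_{j\leq K}\big\|(S_n-S)\big(B\Delta u_j(Y)\big)\big\|^2\Big)^{1/2}.$$

The first term is $O_p(\sqrt{m/n})$. The sum has expectation at most $Ckm/n$. This proves (A.3).

**Step 4 (First-step error).** For large $n$, the function $g_n=E_kg/(1-\delta_n)$ is admissible in (3.1). It satisfies $\|g_n-g\|_\infty\to0$ and, by (2.1),

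$$\|Tg_n-1\|_X=\frac{\|T(E_kg-g)+\delta_n\|_X}{1-\delta_n}\leq2r_n .$$

The criterion in (3.1) equals $n\|\widehat Q^{-1/2}S_n(\Delta\phi(Y)-1)\|^2$. Comparing its values at $\widehat g_n$ and $g_n$, and using (A.2), we get

$$\big\|S_n(\Delta\widehat g_n(Y)-1)\big\|\leq2\sqrt{\bar g}\ \big\|S_n(\Delta g_n(Y)-1)\big\| .$$

By (A.3), with $B=1$ on the left and $B=0$ on the right, we may replace $S_n$ by $S$ at a cost of $O_p(\varepsilon_n)$. Since $T\widehat g_n-1=Th$, (A.1) yields $\|\Pi Th\|_X=O_p(r_n)$.

Next, $\Pi Th$ is at least as close to $Th$ as the element $F_mT(\widehat g_n-g_n)$ of $\mathcal F_m$. Hence Assumption 5 (i) gives

$$\|Th-\Pi Th\|_X\leq Cm^{-\alpha/d_x}\|\widehat g_n-g_n\|_{\mathcal G}+\|Tg_n-1\|_X=O_p(r_n).$$

Adding the two bounds and applying Assumption 5 (iv), we obtain

$$\|Th\|_X=O_p(r_n),\qquad \|TMh\|_X=O_p(r_n). \tag{A.4}$$

**Step 5 (Second-step error).** Put

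$$W_1=Y\widehat g_n(Y)-\varphi_m(X),\qquad W_2=\Delta\widehat g_n(Y)\big(Y-\varphi_m(X)\big).$$

Since $\varphi_m\in\mathcal F_m$, the definitions of the estimators give

$$\widehat\varphi_n-\varphi_m=f^t\widehat Q^{-1}S_nW_1,\qquad \widetilde\varphi_n-\varphi_m=f^t\widetilde Q^{-1}S_nW_2 . \tag{A.5}$$

By Step 1, both residuals have the form required in (A.3), with $B=Y$ and $B=Y-\varphi_m(X)$ respectively. By (2.1), their conditional means are

$$\mathbf E[W_1|X]=TMh+\varphi-\varphi_m,\qquad \mathbf E[W_2|X]=\mathbf E[W_1|X]-\varphi_m\,Th .$$

Both are $O_p(r_n)$ in $L^2_X$, by (A.4), Assumption 4 (iv) and the boundedness of $\varphi_m$. Therefore (A.1) and (A.3) give $\|S_nW_j\|=O_p(r_n)$ for $j=1,2$. By (A.2) and (A.5), both estimators are within $O_p(r_n)$ of $\varphi_m$, and hence of $\varphi$. □

### A.2. Proof of Proposition 3.2

**The distribution.** For $l\geq2$ and $l!\leq j<(l+1)!$, put $a_j=((l+1)!)^{-4}$. Then $\sum_{j\geq2}j^2a_j\leq\sum_{l\geq2}1/(l+1)!<1$. Define

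$$g(y)=1+(1-\cos y)-\sum_{j\geq2}a_j(1-\cos jy).$$

Since $1-\cos jy\leq j^2(1-\cos y)$, we have $1\leq g\leq3$. Also $g(2\pi)=1$ and $|g'|\leq2$.

Let $X=Y^*$ have density proportional to $g$ on $[2\pi,3\pi]$, and let $\mathbb P(\Delta=1|Y^*)=1/g(Y^*)$. Then

$$\varphi(x)=x,\qquad T\phi=\phi/g,\qquad (TM\phi)(x)=x\,(T\phi)(x).$$

With iid sampling, Assumptions 1–3, 4 (i) and 5 (iv) hold. The norms $\|\phi\|_{\mathcal G}$ and $\|T\phi\|_X$ are both equivalent to the norm of $\phi$ in $L^2[2\pi,3\pi]$.

**The sieves.** Take $e_j(y)=\cos((j-1)y)$, $f_j=e_j/g$ and $m=\lceil\sqrt n\,\rceil$. Assumptions 4 (ii) and (iii) hold. The $e_j$ are orthogonal in $\mathcal G$, so the orthogonal projection $E_k$ is a partial sum of the cosine series.

Put $F_mu=E_m(gu)/g$. For $k\leq m$ we have $F_mT\phi=T\phi$ on $\mathcal G_n$, which gives Assumption 5 (i). The function $xg(x)$ has a bounded derivative on $[2\pi,3\pi]$, so its cosine coefficients $c_j$ satisfy $\sum_jj^2c_j^2<\infty$. Hence $\sum_{j\geq m}|c_j|=O(m^{-1/2})$, and Assumption 4 (iv) holds with $\varphi_m=F_m\varphi$ and $\alpha=1/2$.

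For $k=l!$ with $l\geq2$, write $\sigma_k=\sum_{j\geq k}a_j$ and $b_k=\|T(E_kg-g)\|_X$. Since $g-E_kg=\sum_{j\geq k}a_j\cos jy$,

$$E_kg(2\pi)=1-\sigma_k,\qquad 0<b_k\leq\|E_kg-g\|_\infty=\sigma_k\leq k^{-2}.$$

The first $lk$ terms of $\sigma_k$ all equal $a_k$, and the $a_j$ are nonincreasing. Therefore

$$b_k^2\leq C\sum_{j\geq k}a_j^2\leq Ca_k\sigma_k\leq\frac{C\sigma_k^2}{lk}. \tag{A.6}$$

For large $n$, let $l=l_n$ be the largest integer with $b_{l!}\geq n^{-1/4}$, and take $k=l!$. Then $l\to\infty$ and $k\leq n^{1/8}$. Assumption 5 (ii) holds with $\xi_n=k$, and the maximum in (3.2) is of order $b_k^2$.

**Assumption 5 (iii).** The derivation of (A.4) did not use the rate condition on $\widehat g_n$. Here $\delta_n=\sigma_k\leq k^{-2}$, so it gives

$$\|h\|_{\mathcal G}\leq C\|Th\|_X=O_p\big(k^{-2}+\sqrt k\,n^{-1/4}\|h\|_{\mathcal G}\big).$$

Since $\sqrt k\,n^{-1/4}\to0$, it follows that $\|h\|_{\mathcal G}=O_p(k^{-2})$. This verifies Assumption 5 (iii) and shows that $\varepsilon_n=O_p(b_k)$.

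**The lower bound.** Write $\widehat g_n-E_kg=\sum_{0\leq j<k}\theta_j\cos jy$ and $v=T(\widehat g_n-E_kg)\in\mathcal F_m$. The constraint $\widehat g_n(2\pi)\geq1$ says that $\sum_j\theta_j\geq\sigma_k$. By the Cauchy–Schwarz inequality and (A.6),

$$\|v\|_X^2\geq c\sum_j\theta_j^2\geq c\,\sigma_k^2/k\geq c\,l\,b_k^2 .$$

Since $v\in\mathcal F_m$ and $X\geq1$,

$$\|\Pi(xv)\|_X\,\|v\|_X\geq\mathbf E[Xv^2(X)]\geq\|v\|_X^2 .$$

Finally, $\mathbf E[W_1|X]$ differs from $xv$ by $xT(E_kg-g)+\varphi-\varphi_m$, which has norm $O(b_k)$. Combining (A.5), (A.2), (A.3) and (A.1),

$$\|\widehat\varphi_n-\varphi\|_X\geq\tfrac12\|SW_1\|-O_p(b_k)\geq\tfrac12\|v\|_X-O_p(b_k)\geq\big(c\sqrt l-O_p(1)\big)\,b_k .$$

As $l\to\infty$, the proposition follows. □

## References

A. Belloni, V. Chernozhukov, D. Chetverikov, and K. Kato. Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics*, 186(2):345–366, 2015.

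R. Blundell, X. Chen, and D. Kristensen. Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica*, 75(6):1613–1669, 2007.

C. Breunig and P. Haan. Nonparametric regression with selectively missing covariates. arXiv:1810.00411, version of 2020.

C. Breunig, E. Mammen, and A. Simoni. Nonparametric estimation in case of endogenous selection. *Journal of Econometrics*, 202(2):268–285, 2018. Our statements about this paper refer to CRC TRR 190 Discussion Paper No. 58, December 2017.

M. Bücker. The price of a weak shadow variable: Inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.

X. Chen and T. M. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, 188(2):447–465, 2015.

X. Chen and D. Pouzo. Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, 80(1):277–321, 2012.

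A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13:819–834, 2013.

X. D'Haultfoeuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154(1):1–15, 2010.

Y. K. Hu, K. A. Kopotun, and X. M. Yu. Constrained approximation in Sobolev spaces. *Canadian Journal of Mathematics*, 49(1):74–99, 1997.

W. K. Newey. Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, 79(1):147–168, 1997.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

S. Zuo, Y. Wang, and F. Yang. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.
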